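# SHARP LIMITS OF SECOND-ORDER SUFFICIENT CONDITIONS FOR A BILINEAR WAVE SYSTEM WITH VANISHING DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sufficiently regular bilinear systems with a coercive operator, positivity of the Hessian on the critical cone implies quadratic growth in $L^2$ at a stationary control. We examine the role of coercivity for a wave system on the $n$-dimensional torus, with diffusion $\alpha\in[0,1]$ and a box-constrained damping coefficient as control. The controlled components of the reference state and adjoint state are assumed bounded. For $\alpha>0$, a Hessian that is coercive on $L^2$ gives optimality in a ball of radius $c\alpha^{(n+1)/8}$. An example with constant data shows that this exponent is sharp for every $n$, and that local optimality can fail at $\alpha=0$. For $\alpha=0$ and $n=1$, quadratic growth is equivalent to coercivity on the critical cone together with a Weierstrass-type condition along characteristics. For $n\ge2$ these two conditions are insufficient. We find a pointwise bound on the adjoint state whose strict form restores the sufficiency of Hessian positivity. For $n\geq 2$ and continuous components, its non-strict form is necessary, wherever the controlled state component is nonzero, for local optimality under all control bounds.

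**Keywords.** Bilinear control; Second-order conditions; Strichartz estimates; Wave equation.

**2020 Mathematics Subject Classification.** 49K20, 35L05, 35Q93.

## 1. Introduction

A control that multiplies the state makes a tracking problem nonconvex, so stationarity has to be supplemented by a second-order test. El Mezegueldy [5] obtained such a test for systems $\dot y=Ay+B(u,y)+f$ in a Gelfand triple $V\hookrightarrow Y\hookrightarrow V^*$ with
$$\langle -Ay,y\rangle_*\ge\alpha\|y\|_V^2-\lambda\|y\|_Y^2,\qquad\alpha>0. \tag{1.1}$$
Under a regularity assumption, a stationary control whose Hessian is positive on the nonzero critical directions satisfies quadratic growth in an $L^2$-ball [5, Theorem 5.3]. That paper closes by proposing an adaptation to wave equations. This raises two questions: how fast can the ball shrink as $\alpha\to0$, and what is the correct test at $\alpha=0$?

We study both for a variant of the coupled system in [5, Section 6], with the same control operator and with first-order coupling. Let $\Omega=(\mathbb R/2\pi\mathbb Z)^n$, $Q=(0,T)\times\Omega$ and $0\le\alpha\le1$. The state $y=(y_1,y_2)$, with values in $\mathbb R^n\times\mathbb R$, solves
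$$\begin{cases}\dot y_1-\alpha\Delta y_1=\nabla y_2,\\ \dot y_2-\alpha\Delta y_2=\operatorname{div}y_1+uy_2+f,\\ y(0)=y_0.\end{cases} \tag{1.2}$$
For $\alpha=0$ and $y=(\nabla\eta,\dot\eta)$, this is the wave equation $\ddot\eta-\Delta\eta=u\dot\eta+f$. Writing $\|\cdot\|$ for the $L^2(\Omega)$-norm, we minimize
$$J_\alpha(u)=\frac a2\|y_u(T)-y_d\|^2+\frac b2\int_0^T\|y_u(t)-y_d\|^2\,\mathrm dt+\frac r2\int_Qu^2 \tag{1.3}$$
over $U_{\rm ad}=\{u\in L^\infty(Q):m\le u\le M\}$. Here $a,b\ge0$, $r>0$, $m<M$, $f\in L^2(Q)$ and $y_0,y_d\in Y:=L^2(\Omega;\mathbb R^{n+1})$. Local optimality always refers to $L^2(Q)$.

Let $g$ and $\phi$ be the second components of the state and adjoint state of a stationary control, and assume that both are bounded. Our contributions are as follows.

First, for $\alpha>0$, a Hessian that is coercive on $L^2(Q)$ gives quadratic growth in a ball of radius $c\alpha^{(n+1)/8}$ (Theorem 4.1). The exponent cannot be lowered in any dimension. In an example with constant data and fixed bounds, the Hessian is coercive uniformly in $\alpha\in[0,1]$, the radius of optimality has exactly this order, and the control is not a local minimizer at $\alpha=0$ (Theorem 5.1).

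Second, at $\alpha=0$ the test of [5] becomes valid again if $\|\phi\|_\infty^2<2rb$ (Theorem 4.2). For $n\ge2$ this condition has a necessary counterpart: if $g,\phi$ are continuous and the control is locally optimal under all bounds that contain it, then $\phi^2\le2rb$ wherever $g\neq0$ (Theorem 4.3). For a purely terminal cost, only the zero control can have these properties.

Third, for $\alpha=0$, $n=1$ and fixed bounds, quadratic growth is equivalent to coercivity on the critical cone together with uniform *global* growth for scalar control problems along the characteristics (Theorem 4.4). These two conditions are insufficient for every $n\ge2$ (Theorem 5.2).

The result of [5] rests on the abstract theory of Casas and Tröltzsch [4]. The second-order results for waves that are closest to ours treat other control mechanisms. The control is additive in [11], multiplies the displacement in [6], and is a scalar function of time in [2, 3, 7]. Among these, [3] concerns the damping coefficient, and [7] proves the positivity test for arbitrary $C_0$-semigroups. Theorem 5.1 shows that the latter result does not extend to controls depending on space.

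Variations along characteristics are the basis of the variational maximum principle of Srochko [13] and Terletskii [15]; see [1] for initial and boundary controls. The necessity of our ray condition, in its non-strict form, is an instance of that principle and is not claimed as new. To our knowledge, the converse in Theorem 4.4, its failure for $n\ge2$, the threshold $2rb$ and the exponent $(n+1)/8$ are new. The proofs borrow the Strichartz estimate and Knapp's example [14], equipartition of energy (see [8]), the decoupling of a mean field from oscillations in diffractive geometric optics [10], and the splitting of a variation into weak and concentrated parts, as in [9].

Section 2 collects estimates for the state equation, and Section 3 expands the cost. Section 4 proves the optimality conditions. Section 5 contains the examples, and Section 6 concludes.

## 2. Well-posedness and Estimates for the State Equation

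We write $\|\cdot\|_p$ for the norm of $L^p(Q)$, and set
$$\|w\|_{\infty,2}=\sup_{0\le t\le T}\|w(t)\|,\qquad\|F\|_{1,2}=\int_0^T\|F(t)\|\,\mathrm dt.$$
The operator $A_0y=(\nabla y_2,\operatorname{div}y_1)$ generates a unitary group $S_0$ on $Y$, and $A_\alpha=A_0+\alpha\Delta$ generates the contractions $S_\alpha(t)=e^{\alpha t\Delta}S_0(t)$. All solutions are mild solutions in $C([0,T];Y)$.

**Remark 2.1.** With $V=H^1(\Omega;\mathbb R^{n+1})$, the operator $A_\alpha$ satisfies (1.1) with $\lambda=\alpha$. For $n=1$, Assumption 5.1 of [5] also holds for every $\alpha\in[0,1]$, with $B(u,y)=(0,uy_2)$, $U=L^\infty(\Omega)$, $H=L^2(\Omega)$ and $X=L^\infty(\Omega)^2$. Indeed, $S_\alpha$ and its adjoint act on $y_2\pm y_1$ by translation and heat flow, so they are uniformly bounded on $X$. Moreover, $L^1(\Omega)^2$ embeds in $X^*$ and in $V^*$. Thus the failure at $\alpha=0$ below is not caused by a loss of that regularity.

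**Proposition 2.1.** *Let $u\in L^\infty(Q)$ and $\|F\|_{1,2}<\infty$. Then (1.2) has a unique solution, and so does*
$$\dot w=A_\alpha w+(0,uw_2+F),\qquad w(0)=0.$$
*Denote the latter by $G_uF$. For $\tilde w\in C([0,T];Y)$ and $\tilde u\in L^\infty(Q)$,*
$$\|G_uF-\tilde w\|_{\infty,2}\le e^{T\|u\|_\infty}\|G_0(u\tilde w_2+F)-\tilde w\|_{\infty,2}, \tag{2.1}$$
$$\|G_uF\|_{\infty,2}\le e^{T\|u\|_\infty}\|F\|_{1,2},\qquad G_uF-G_{\tilde u}F=G_u\big((u-\tilde u)(G_{\tilde u}F)_2\big). \tag{2.2}$$

*Proof.* Existence and uniqueness follow by Picard iteration. The difference $D=G_uF-\tilde w$ satisfies $D=G_0(uD_2)+G_0(u\tilde w_2+F)-\tilde w$, so Grönwall's inequality gives (2.1). Taking $\tilde w=0$ gives the bound in (2.2), and subtracting the two equations gives the identity. □

The next estimate measures the combined effect of dispersion and diffusion.

**Lemma 2.1.** *For $0<\alpha\le1$ and $u,v\in L^\infty(Q)$,*
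$$\|v\,(G_uF)_2\|_{1,2}\le C\alpha^{-1/4}\|v\|_{n+1}\|F\|_{1,2},$$
*where $C$ depends only on $n$, $T$ and an upper bound for $\|u\|_\infty$.*

*Proof.* Define $p\in(2,\infty]$ by $\frac1p+\frac1{n+1}=\frac12$. For $n\ge2$, the Strichartz estimate states that solutions of $\ddot W=\Delta W$ satisfy
$$\|W\|_p\le C\big(\|W(0)\|_{H^{1/2}(\Omega)}+\|\dot W(0)\|_{H^{-1/2}(\Omega)}\big);$$
see [14], and [12] for compact manifolds. Split $\eta\in Y$ into its mean $\eta^1$ and the pieces $\eta^N$ with frequencies $N/2\le|\xi|<N$, where $N=2,4,8,\dots$. Then
$$\|(S_0(\cdot)\eta^N)_2\|_p\le CN^{1/2}\|\eta^N\|. \tag{2.3}$$
For $n=1$, (2.3) follows by applying Cauchy–Schwarz to the Fourier series.

Put $\tau=(\alpha N^2)^{-1}$ and $I_k=[k\tau,(k+1)\tau]\cap[0,T]$. For $t\in I_k$,
$$S_\alpha(t)\eta^N=e^{\alpha(t-k\tau)\Delta}S_0(t)e^{\alpha k\tau\Delta}\eta^N,\qquad\|e^{\alpha k\tau\Delta}\eta^N\|\le Ce^{-k/4}\|\eta\|.$$
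For $N=1$ the last bound holds because $k\le T$. The heat flow contracts $L^p(\Omega)$, so (2.3) and Hölder's inequality give
$$\int_{I_k}\|v(t)(S_\alpha(t)\eta^N)_2\|\,\mathrm dt\le C\min(T,\tau)^{1/2}N^{1/2}e^{-k/4}\|v\|_{n+1}\|\eta\|.$$
Since $\sum_NN^{1/2}\min(1,\alpha^{-1/2}N^{-1})\le C\alpha^{-1/4}$, summation yields
$$\|v\,(S_\alpha(\cdot)\eta)_2\|_{1,2}\le C\alpha^{-1/4}\|v\|_{n+1}\|\eta\|.$$
Apply this, with time translates of $v$ extended by zero, in Duhamel's formula for $G_uF=G_0(u(G_uF)_2+F)$, and use (2.2). □

We also need the response to a source moving at the wave speed. For $\psi\in L^2(\Omega)$, put $\psi^\sharp(t,x)=\psi(x-te_1)$. Consider sequences $\alpha_j\in[0,1]$ and $\psi_j\in L^2(\Omega)\setminus\{0\}$, and give $\xi\in\mathbb Z^n$ a probability proportional to $|\hat\psi_j(\xi)|^2$. We call $(\psi_j)$

- *coherent* if $|\xi_1|\to\infty$, $|\xi|-|\xi_1|\to0$ and $\alpha_j|\xi|^2\to0$ in probability;
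- *dispersive* if $|\xi|-|\xi_1|\to\infty$ in probability.

**Lemma 2.2.** *Let $\beta\in L^1(0,T)$ and $w^j=G_0(\beta\psi_j^\sharp)$, with diffusion $\alpha_j$. If $(\psi_j)$ is dispersive, then $\|w^j\|_{\infty,2}=o(\|\psi_j\|)$. If it is coherent, then*
$$\Big\|w^j-\frac12\Big(\int_0^t\beta\Big)\psi_j^\sharp\,(-e_1,1)\Big\|_{\infty,2}=o(\|\psi_j\|).$$

*Proof.* For $\xi\ne0$, the functions $(\mp\xi/|\xi|,1)e^{i\xi\cdot x}$ are eigenfunctions of $A_0$ with eigenvalues $\mp i|\xi|$. Hence
$$\hat w^j(t,\xi)=\frac12e^{-it\xi_1}\hat\psi_j(\xi)\sum_\pm\Big(\mp\frac\xi{|\xi|},1\Big)I(t,\mu_\pm),$$
where $\mu_\pm=\alpha_j|\xi|^2+i(\pm|\xi|-\xi_1)$ and $I(t,\mu)=\int_0^te^{-(t-\tau)\mu}\beta(\tau)\,\mathrm d\tau$.

On $\operatorname{Re}\mu\ge0$, the function $I$ is bounded. Uniformly in $t$, it tends to $\int_0^t\beta$ as $\mu\to0$, and to $0$ as $|\mu|\to\infty$. The second limit follows by integration by parts for smooth $\beta$, and then by density.

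In the dispersive case, both $|\mu_\pm|$ tend to infinity in probability. In the coherent case, the exponent whose label is the sign of $\xi_1$ tends to zero, its vector tends to $(-e_1,1)$, and the other exponent tends to infinity. Parseval's identity gives both claims. □

## 3. Differentiability Properties of the Cost Functional

Fix $\alpha$ and $\bar u\in L^\infty(Q)$, with state $\bar y$. The adjoint state solves
$$-\dot{\bar\phi}=A_\alpha^*\bar\phi+(0,\bar u\bar\phi_2)+b(\bar y-y_d),\qquad\bar\phi(T)=a(\bar y(T)-y_d).$$
We set
$$g=\bar y_2,\qquad\phi=\bar\phi_2,\qquad d=r\bar u+g\phi.$$
The following assumption is in force from now on.

**Assumption 3.1.** The functions $g$ and $\phi$ belong to $L^\infty(Q)$.

By Remark 2.1, it is automatic for $n=1$ and bounded data.

**Lemma 3.1.** *Let $v\in L^\infty(Q)$, $u=\bar u+v$, $w=G_u(gv)$ and $z=G_{\bar u}(gv)$. Then*
$$J_\alpha(u)-J_\alpha(\bar u)=\int_Q\Big(dv+\frac r2v^2+\phi vw_2+\frac b2|w|^2\Big)+\frac a2\|w(T)\|^2. \tag{3.1}$$
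*The derivatives of $J_\alpha$ in $L^\infty(Q)$ are $J_\alpha'(\bar u)v=\int_Qdv$ and*
$$J_\alpha''(\bar u)(v,v)=\int_Q\big(rv^2+2\phi vz_2+b|z|^2\big)+a\|z(T)\|^2, \tag{3.2}$$
*and they extend continuously to $L^2(Q)$. The remainder $\mathcal R(v)$ in the second-order Taylor formula satisfies*
$$|\mathcal R(v)|\le C\|v\|_\infty\|v\|_2^2,\qquad|\mathcal R(v)|\le C\alpha^{-1/4}\|v\|_{n+1}\|v\|_2^2\quad(\alpha>0). \tag{3.3}$$
*Here $C$ depends only on $n,T,a,b$ and upper bounds for the $L^\infty$-norms of $g,\phi,\bar u,u$.*

*Proof.* We have $y_u-\bar y=w=G_{\bar u}(gv+vw_2)$. Duality gives
$$a\langle\bar y(T)-y_d,w(T)\rangle+b\int_0^T\langle\bar y-y_d,w\rangle\,\mathrm dt=\int_Q\phi\,(gv+vw_2).$$
Expanding the squares in (1.3) now gives (3.1). Subtract from (3.1) the term $\int_Qdv$ and half the right side of (3.2). By (2.2), the result is bounded in absolute value by
$$C\|v\|_2\|w-z\|_{\infty,2}\le C\|v\|_2\|vz_2\|_{1,2}.$$
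The two bounds in (3.3) follow from (2.2) and Lemma 2.1. The Picard series is a convergent power series in $u\in L^\infty(Q)$, so $J_\alpha$ is smooth, and the first bound identifies its derivatives. They extend to $L^2(Q)$ by (2.2). □

Let $\bar u\in U_{\rm ad}$. A variation $v$ is *admissible* if $\bar u+v\in U_{\rm ad}$. The control $\bar u$ is *stationary* if $J_\alpha'(\bar u)v\ge0$ for all admissible $v$, or equivalently if $dv\ge0$ a.e. for all such $v$. Its critical cone is
$$C_{\bar u}=\{v\in L^2(Q):v\ge0\text{ where }\bar u=m,\ v\le0\text{ where }\bar u=M,\ dv=0\text{ a.e.}\}.$$
*Quadratic growth* means that, for some $\delta>0$, we have $J_\alpha(\bar u+v)\ge J_\alpha(\bar u)+\delta\|v\|_2^2$ for all admissible $v$ with $\|v\|_2$ sufficiently small. The *radius of optimality* is
$$\rho_\alpha(\bar u)=\inf\{\|u-\bar u\|_2:u\in U_{\rm ad},\ J_\alpha(u)<J_\alpha(\bar u)\}.$$

**Lemma 3.2.** *If quadratic growth fails at a stationary control $\bar u$, there are admissible $v_j\ne0$ with $\varepsilon_j=\|v_j\|_2\to0$ such that*
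$$J_\alpha(\bar u+v_j)-J_\alpha(\bar u)\le\varepsilon_j^2/j,\qquad\|v_j\mathbf 1_{\{d\ne0\}}\|_1=o(\varepsilon_j). \tag{3.4}$$

*Proof.* Negating quadratic growth gives a sequence with the first property. By (3.1) and stationarity, $\int_Q|dv_j|\le C\varepsilon_j^2$. Hence, for $\tau>0$,
$$\|v_j\mathbf 1_{\{d\ne0\}}\|_1\le C\varepsilon_j^2/\tau+|\{0<|d|<\tau\}|^{1/2}\varepsilon_j.$$
Divide by $\varepsilon_j$, let $j\to\infty$, and then let $\tau\to0$. □

## 4. Optimality Conditions

### 4.1. Sufficient conditions in any dimension

We begin with the lower bound on the radius.

**Theorem 4.1.** *Let $0<\alpha\le1$, let $\bar u$ be stationary, and suppose that $J_\alpha''(\bar u)(v,v)\ge4\kappa\|v\|_2^2$ on $L^2(Q)$, with $\kappa>0$. Then*
$$J_\alpha(u)\ge J_\alpha(\bar u)+\kappa\|u-\bar u\|_2^2\quad\text{for all }u\in U_{\rm ad}\text{ with }\|u-\bar u\|_2\le c\,\alpha^{(n+1)/8}.$$
*The constant $c>0$ depends only on $n,T,a,b,m,M,\kappa$ and upper bounds for $\|g\|_\infty,\|\phi\|_\infty$.*

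*Proof.* Admissible variations satisfy $\|v\|_{n+1}^{n+1}\le(M-m)^{n-1}\|v\|_2^2$. On the stated ball, (3.3) therefore gives $|\mathcal R(v)|\le Cc^{2/(n+1)}\|v\|_2^2$. This is at most $\kappa\|v\|_2^2$ if $c$ is small. □

If $\phi^2\le rb$, the integrand in (3.1) is nonnegative at a stationary control. For local optimality at $\alpha=0$, equipartition of energy doubles this threshold.

**Theorem 4.2.** *Let $\alpha=0$ and let $\bar u$ be stationary. If $\|\phi\|_\infty^2<2rb$ and $J_0''(\bar u)(v,v)>0$ for all $v\in C_{\bar u}\setminus\{0\}$, then quadratic growth holds at $\bar u$.*

*Proof.* Otherwise, take $v_j$ from Lemma 3.2 and put $w^j=G_{\bar u+v_j}(gv_j)/\varepsilon_j$. Along a subsequence, $v_j/\varepsilon_j=v+h_j$ with $h_j\rightharpoonup0$ in $L^2(Q)$. The sign conditions pass to the limit, so (3.4) gives $v\in C_{\bar u}$. Let $z=G_{\bar u}(gv)$.

The products $v_jw^j_2$ are bounded in $L^2(Q)$ and tend to zero in $L^1(Q)$. Thus
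$$D^j:=w^j-z=G_{\bar u}F_j,\qquad F_j=gh_j+v_jw_2^j\rightharpoonup0\text{ in }L^2(Q).$$
In particular, $D^j$ and $D^j(T)$ tend weakly to zero.

Put $\eta_j(t)=\int_0^tD_2^j$, so that $D^j=(\nabla\eta_j,\dot\eta_j)$. By Rellich's theorem, $\eta_j\to0$ in $L^2(Q)$ and $\eta_j(T)\to0$ in $L^2(\Omega)$. Testing $\ddot\eta_j-\Delta\eta_j=\bar uD_2^j+F_j$ with $\eta_j$ gives
$$\int_Q\big(|D_2^j|^2-|D_1^j|^2\big)=\langle D_2^j(T),\eta_j(T)\rangle-\int_Q(\bar uD_2^j+F_j)\eta_j\longrightarrow0.$$

Divide (3.1) by $\varepsilon_j^2$. The mixed terms between $(v,z)$ and $(h_j,D^j)$ tend to zero. Dropping nonnegative terms, we get
$$\begin{aligned}\frac1j&\ge\frac12J_0''(\bar u)(v,v)+\int_Q\Big(\frac r2h_j^2+\phi h_jD_2^j+b|D_2^j|^2\Big)+o(1)\\&\ge\frac12J_0''(\bar u)(v,v)+\Big(\frac r2-\frac{\|\phi\|_\infty^2}{4b}\Big)\big(1-\|v\|_2^2\big)+o(1).\end{aligned}$$
The two main terms are nonnegative and cannot both vanish. This is a contradiction. □

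### 4.2. Variations along rays and necessary conditions

A *$\pm$ ray* is a curve $\gamma(t)=(t,x_0\pm te_1)$, $0\le t\le T$. A subscript $\gamma$ denotes restriction to it. For $\alpha=0$ and $h\in L^\infty(0,T)$, define
$$\mathcal J_\gamma(h)=\int_0^T\Big(d_\gamma h+\frac r2h^2+\phi_\gamma hs+bs^2\Big)\mathrm dt+as(T)^2, \tag{4.1}$$
where
$$2\dot s=(\bar u_\gamma+h)s+g_\gamma h,\qquad s(0)=0. \tag{4.2}$$
This is defined for almost every ray, and for every ray if $\bar u,g,\phi$ are continuous.

Suppose that $J_0'(\bar u)=0$. An *approximating family* consists of bounded controls $\bar u_\alpha$, for small $\alpha>0$, with $J_\alpha'(\bar u_\alpha)=0$ and whose functions $g_\alpha,\phi_\alpha$ tend to $g,\phi$ in $L^\infty(Q)$ as $\alpha\to0$. Then $\bar u_\alpha=-g_\alpha\phi_\alpha/r$ also tends uniformly to $\bar u$.

**Proposition 4.1.** *Let $J_0'(\bar u)=0$ and $g,\phi\in C(\overline Q)$. Assume one of the following:*

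(a) *$\mathcal J_\gamma(h)<0$ for some ray $\gamma$ and some $h\in L^\infty(0,T)$;*

(b) *$n\ge2$, and $\phi^2>2rb$ at some point where $g\ne0$.*

*Then there is $M_0$ such that, whenever $[-M_0,M_0]\subset[m,M]$, we have $\rho_0(\bar u)=0$, and every approximating family satisfies*
$$\rho_\alpha(\bar u_\alpha)=O\big(\alpha^{(n+1)/8}\big)\quad\text{as }\alpha\to0.$$
*In case (a), any $M_0>\|\bar u\|_\infty+\|h\|_{L^\infty(0,T)}$ will do.*

*Proof.* In case (b), we may take the point in $Q$ by continuity, and we let $\gamma$ pass through it. After a translation and a reflection, $\gamma(t)=(t,te_1)$ in both cases.

**Step 1. Time profiles.** We choose bounded functions $q,k$ and a Lipschitz function $\sigma$, with $\sigma(0)=0$, such that
$$\mathcal E:=\int_0^T\Big(\frac r2(q^2+k^2)+\phi_\gamma k\sigma+b\sigma^2\Big)\mathrm dt+a\sigma(T)^2<0.$$
In case (a), take $q=0$, $k=h$ and $\sigma=s$. In case (b), we require instead of (4.2) that
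$$2\dot\sigma=(\bar u_\gamma+q)\sigma+g_\gamma k. \tag{4.3}$$
Choose a closed interval $I\subset(0,T)$ on which $\phi_\gamma^2>2rb$ and $g_\gamma\ne0$, and a smooth function $\beta\ge0$, $\beta\not\equiv0$, supported in $I$. For $\Lambda,\tau>0$, put $\sigma=\Lambda\beta$. Set $q=k=0$ outside $I$, and on $I$ set
$$(q,k)=\begin{cases}\big(2\dot\beta/\beta-\bar u_\gamma+g_\gamma\phi_\gamma/r,\ -\phi_\gamma\sigma/r\big)&\text{where }\beta>\tau,\\ \big(0,\ (2\dot\sigma-\bar u_\gamma\sigma)/g_\gamma\big)&\text{where }\beta\le\tau.\end{cases}$$
Then (4.3) holds, and $q$ does not depend on $\Lambda$. Since $\dot\beta=0$ where $\beta=0$,
$$\mathcal E\le\frac r2\int_0^Tq^2+\Lambda^2\Big[\int_{\{\beta>\tau\}}\Big(b-\frac{\phi_\gamma^2}{2r}\Big)\beta^2+C\,|\{0<\beta\le\tau\}|\Big],$$
with $C$ independent of $\tau$ and $\Lambda$. Fix $\tau$ so small that the bracket is negative, and then $\Lambda$ so large that $\mathcal E<0$.

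In both cases, let $M_0>\|\bar u\|_\infty+\|q\|_{L^\infty}+\|k\|_{L^\infty}$.

**Step 2. Space profiles.** Consider sequences of integers $K$, lengths $\ell>0$ and diffusions $\alpha\ge0$, with the index omitted, such that
$$K\to\infty,\qquad K^2\ell\to0,\qquad\alpha/\ell^2\to0. \tag{4.4}$$
Put $\ell'=\sqrt{K\ell}$ and define
$$\begin{aligned}&\text{(a)}\quad\chi=\psi=\mathbf 1_{(0,\ell)\times(0,\ell')^{n-1}},\\&\text{(b)}\quad\chi=\mathbf 1_{(0,2K^2\ell)\times(0,\ell')^{n-1}},\qquad\psi=\chi\operatorname{sign}\sin(\pi x_1/\ell).\end{aligned}$$
In both cases $\psi^2=\chi$, $\chi\psi=\psi$ and $q\int_\Omega\psi=0$. We claim that $\psi$ is coherent, and that $\chi$ is dispersive in case (b).

These profiles are products of functions $\zeta$ of one variable. Each $\zeta$ is either the indicator of an interval of length $\lambda$, or a whole number of periods of a square wave with half-period $\lambda$. Its frequency $\omega$ satisfies
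$$\mathbb P\big(|\omega|\le\epsilon/\lambda\big)+\mathbb P\big(|\omega|\ge1/(\epsilon\lambda)\big)\le C(\epsilon+\lambda),\qquad0<\epsilon<1. \tag{4.5}$$
To bound the second term, apply Parseval's identity to $\|\zeta(\cdot+\tau)-\zeta\|^2\le4(\tau/\lambda)\|\zeta\|^2$ and average over $0<\tau<2\epsilon\lambda$. For the first term, each frequency of an indicator has probability at most $\lambda/2\pi$. A square wave has a periodic primitive of norm at most $\lambda\|\zeta\|$, which gives the bound $\epsilon^2$.

Write $\xi=(\xi_1,\xi')$, so that $|\xi|-|\xi_1|=|\xi'|^2/(|\xi|+|\xi_1|)$. By (4.5), outside sets of arbitrarily small probability, each coordinate of $\xi$ is comparable in size to the reciprocal of the corresponding length. For $\psi$, this gives
$$|\xi_1|\gtrsim1/\ell,\qquad|\xi|-|\xi_1|\lesssim\ell/\ell'^2=1/K,\qquad\alpha|\xi|^2\lesssim\alpha/\ell^2.$$
For $\chi$ in case (b), where $n\ge2$, it gives
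$$|\xi|-|\xi_1|\ge\frac13\min\Big(\frac{|\xi'|^2}{|\xi_1|},|\xi'|\Big)\gtrsim\min(K,1/\ell').$$
The claim follows from (4.4).

**Step 3. The variation lowers the cost.** With the convention $\bar u_0=\bar u$, set
$$v=q\chi^\sharp+k\psi^\sharp,\qquad u=\bar u_\alpha+v,\qquad\tilde w=\sigma\psi^\sharp(-e_1,1).$$
Eventually $u\in U_{\rm ad}$. The supports shrink to $\gamma$, so up to an error $o(\|\chi\|)$ in $L^2(Q)$,
$$u\tilde w_2+g_\alpha v=\big[(\bar u_\gamma+q)\sigma+g_\gamma k\big]\psi^\sharp+\big[k\sigma+g_\gamma q\big]\chi^\sharp.$$
In case (a), the right side equals $2\dot\sigma\psi^\sharp$ by (4.2). In case (b), its first term equals $2\dot\sigma\psi^\sharp$ by (4.3), and its second term has a dispersive profile. Lemma 2.2 and (2.1) therefore give
$$\|G_u(g_\alpha v)-\tilde w\|_{\infty,2}=o(\|\chi\|).$$
Insert this into (3.1). Since $|\tilde w|^2=2\sigma^2\chi^\sharp$ and $q\int_\Omega\psi=0$,
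$$J_\alpha(u)-J_\alpha(\bar u_\alpha)=\|\chi\|^2\big(\mathcal E+o(1)\big), \tag{4.6}$$
which is eventually negative.

**Step 4. Choice of scales.** Taking $\alpha=0$ and $\ell=K^{-3}$ gives $\rho_0(\bar u)=0$.

Suppose next that $\rho_\alpha(\bar u_\alpha)\alpha^{-(n+1)/8}\to\infty$ along a sequence $\alpha\to0$. With $\ell=K\sqrt\alpha$,
$$\|v\|_2^2\le C\|\chi\|^2\le CK^{n+2}\alpha^{(n+1)/4}.$$
Let $K\to\infty$ so slowly that (4.4) holds and, eventually, $\|v\|_2<\rho_\alpha(\bar u_\alpha)$. This contradicts (4.6). □

We obtain the necessary counterpart of Theorem 4.2.

**Theorem 4.3.** *Let $\alpha=0$, $n\ge2$ and $g,\phi\in C(\overline Q)$. Suppose that $\bar u$ is a local minimizer for every choice of bounds with $m\le\bar u\le M$. Then $J_0'(\bar u)=0$, the Hessian is nonnegative on $L^2(Q)$, and*
$$\phi^2\le2rb\quad\text{wherever }g\ne0.$$
*If $b=0$, then $\bar u=0$.*

*Proof.* Choose bounds at a positive distance from the range of $\bar u$. The first two claims follow from (3.3) and the density of $L^\infty(Q)$ in $L^2(Q)$. The third follows from Proposition 4.1(b). For $b=0$ it gives $r\bar u=-g\phi=0$. □

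### 4.3. Necessary and sufficient conditions in one dimension

In this subsection, $n=1$, $\alpha=0$, $J=J_0$, and $\bar u$ is stationary. Put $w_\pm=(w_2\mp w_1)/2$, so that $w_2=w_++w_-$ and $|w|^2=2(w_+^2+w_-^2)$. The equation for $w=G_uF$ becomes
$$2(\partial_t\pm\partial_x)w_\pm=u(w_++w_-)+F.$$
Let $P_u^\pm F$ solve the uncoupled problem $2(\partial_t\pm\partial_x)s=us+F$, $s(0)=0$. Let $R_\pm F(t,x)$ be the integral of $|F|$, with respect to time, along the whole $\pm$ ray through $(t,x)$. A *$\pm$ strip of width $\mu$* is a measurable union of $\pm$ rays whose time sections have measure $\mu$.

The two families of rays are transversal: $\int_0^T|\zeta(x\pm2t)|\,\mathrm dt\le C\int_\Omega|\zeta|$. Together with Cauchy–Schwarz, this gives
$$R_\mp R_\pm F\le C\|F\|_1,\qquad\|R_\pm F\|_{\infty,2}\le\sqrt T\|F\|_2. \tag{4.7}$$
Also, a $\mp$ ray spends time at most $C\mu$ in a $\pm$ strip $E$ of width $\mu$. Hence
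$$\|F\mathbf 1_E\|_1+\|R_\mp(F\mathbf 1_E)\|_{\infty,2}+\|\mathbf 1_ER_\mp F\|_2\le C\mu^{1/2}\|F\|_2. \tag{4.8}$$

**Lemma 4.1.** *Let $u\in U_{\rm ad}$, $F\in L^2(Q)$ and $w=G_uF$. For every $t$ and a.e. $x$,*
$$|P_u^\pm F|\le CR_\pm F,\qquad|w_\pm-P_u^\pm F|\le C\|F\|_1. \tag{4.9}$$
*If $F$ vanishes outside a $\pm$ strip of width $\mu$, then*
$$\|w_\pm-P_u^\pm F\|_{\infty,2}+\|w_\mp\|_{\infty,2}\le C\mu^{1/2}\|F\|_2. \tag{4.10}$$

*Proof.* The first bound is Grönwall's inequality along a ray. The differences $D_\pm=w_\pm-P_u^\pm F$ vanish initially and solve
$$2(\partial_t\pm\partial_x)D_\pm=u(D_++D_-)+uP_u^\mp F.$$
By (4.7), $R_\pm(uP_u^\mp F)\le C\|F\|_1$. Picard iteration in the supremum norm gives the second bound. Finally, (4.8) and (4.9) imply (4.10). □

For admissible $v$, let $\mathcal J_\pm(v)$ be the integral of $\mathcal J_\gamma(v_\gamma)$ over the starting points of the $\pm$ rays. Equivalently,
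$$\mathcal J_\pm(v)=\int_Q\Big(dv+\frac r2v^2+\phi vs+bs^2\Big)+a\|s(T)\|^2,\qquad s=P^\pm_{\bar u+v}(gv).$$
The following expansion takes the place of Taylor's formula in $L^2(Q)$.

**Proposition 4.2.** *Let $v$ be admissible, $\varepsilon=\|v\|_2>0$ and $\lambda\ge1$. Then $v=v^0+v^++v^-$, where the summands are restrictions of $v$ to disjoint sets, $R_\pm v^0\le\lambda\varepsilon$, and*
$$\begin{aligned}J(\bar u+v)-J(\bar u)={}&J'(\bar u)v^0+\tfrac12J''(\bar u)(v^0,v^0)\\&+\mathcal J_+(v^+)+\mathcal J_-(v^-)+O\big((\lambda^{-1}+\lambda\varepsilon)\varepsilon^2\big).\end{aligned}$$
*The implied constant is independent of $v$ and $\lambda$.*

*Proof.* By (4.7) and Chebyshev's inequality, $E_\pm=\{R_\pm v>\lambda\varepsilon\}$ is a $\pm$ strip of width at most $T\lambda^{-2}$. Put
$$v^+=v\mathbf 1_{E_+},\qquad v^-=v\mathbf 1_{E_-\setminus E_+},\qquad v^0=v-v^+-v^-.$$
Then $R_\pm v^0\le\lambda\varepsilon$, and $R_\pm v^0=0$ on $E_\pm$. Let $u=\bar u+v$, $w=G_u(gv)$, $z=G_{\bar u}(gv^0)$ and $\sigma_\pm=P^\pm_{\bar u+v^\pm}(gv^\pm)$. By (4.9),
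$$|z_\pm|\le C(R_\pm v^0+\varepsilon)\le C\lambda\varepsilon,\qquad|\sigma_\pm|\le C\mathbf 1_{E_\pm}R_\pm v. \tag{4.11}$$

**Step 1. Splitting the state.** By (2.2) and (4.11), $\|G_u(gv^0)-z\|_{\infty,2}\le C\lambda\varepsilon^2$.

Within $E_\pm$, the bounded function $v-v^\pm$ vanishes outside $E_\mp$. Therefore $R_\pm(v-v^\pm)\le C\lambda^{-2}$ on $E_\pm$. Since $R_\pm v$ is constant along $\pm$ rays,
$$|P_u^\pm(gv^\pm)-\sigma_\pm|=\big|P_u^\pm\big((v-v^\pm)\sigma_\pm\big)\big|\le C\lambda^{-2}R_\pm v.$$
Applying (4.10) to $gv^\pm$ and adding the three contributions gives
$$\|w_\pm-z_\pm-\sigma_\pm\|_{\infty,2}\le C(\lambda^{-1}+\lambda\varepsilon)\varepsilon.$$
Each of $w_\pm,z_\pm,\sigma_\pm$ is $O(\varepsilon)$ in this norm. We may thus replace $w_\pm$ by $z_\pm+\sigma_\pm$ in (3.1), within the stated error.

**Step 2. Mixed terms.** It remains to bound the integrals of $(v^++v^-)z_\pm$, $(v-v^\pm)\sigma_\pm$ and $z_\pm\sigma_\pm$, the last also at time $T$. By (4.8) and (4.11),
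$$\|z_\pm\mathbf 1_{E_\pm}\|_{\infty,2}+\|z_\pm\mathbf 1_{E_\mp}\|_2+\|\sigma_\pm\mathbf 1_{E_\mp}\|_2\le C\varepsilon/\lambda.$$
The three products vanish outside $E_+\cup E_-$, $E_\mp$ and $E_\pm$, respectively. Cauchy–Schwarz bounds each contribution by $C\varepsilon^2/\lambda$. □

We say that the *ray condition* holds if there is $\kappa>0$ such that, for almost every ray of each family,
$$\mathcal J_\gamma(h)\ge\kappa\int_0^Th^2\,\mathrm dt\qquad\text{whenever }m\le\bar u_\gamma+h\le M. \tag{W}$$
No smallness is imposed on $h$.

**Theorem 4.4.** *Let $n=1$, $\alpha=0$, and let $\bar u$ be stationary. The following are equivalent:*

(i) *quadratic growth holds at $\bar u$;*

(ii) *(W) holds, and $J''(\bar u)(v,v)\ge2\kappa\|v\|_2^2$ on $C_{\bar u}$ for some $\kappa>0$.*

*If $d\ne0$ a.e. on $\{\bar u=m\}\cup\{\bar u=M\}$, they are also equivalent to:*

(iii) *(W) holds, and $J''(\bar u)(v,v)>0$ on $C_{\bar u}\setminus\{0\}$.*

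*Proof.* **Step 1. (i) implies (ii).** Let $\delta$ be the growth constant. Given $v\in C_{\bar u}$, obtain $v_j$ by setting $v$ to zero where $|v|>j$ or $0<\operatorname{dist}(\bar u,\{m,M\})<1/j$. Small positive multiples of $v_j$ are admissible, so (3.3) gives $J''(\bar u)(v_j,v_j)\ge2\delta\|v_j\|_2^2$. Letting $j\to\infty$ proves coercivity.

Let $v$ be admissible and vanish outside a $\pm$ strip of small width $\mu$. Then $\|v\|_2\le C\mu^{1/2}$, so (i), (3.1) and (4.10) give
$$\mathcal J_\pm(v)\ge(\delta-C\mu^{1/2})\|v\|_2^2.$$
Both $\mathcal J_\pm$ and $\|\cdot\|_2^2$ are additive over disjoint $\pm$ strips. Partitioning $Q$ into ever thinner strips yields $\mathcal J_\pm(v)\ge\delta\|v\|_2^2$ for every admissible $v$.

For $\tilde h$ in a countable dense subset of $L^2(0,T)$, let $v=\max(m,\min(M,\bar u+\tilde h))-\bar u$. Restrict $v$ to the union of the $\pm$ rays on which $\mathcal J_\gamma(v_\gamma)<\delta\int v_\gamma^2$. The preceding inequality shows that this union is a null set. On almost every ray, these functions $v_\gamma$ are dense among the admissible $h$, and $\mathcal J_\gamma$ is continuous in $L^2(0,T)$. This proves (W).

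**Step 2. (ii) implies (i).** Use a common constant $\kappa\le r/2$ in the two conditions. If (i) fails, take the sequence of Lemma 3.2 and omit its index. Fix $\lambda\geq1$ and apply Proposition 4.2. Split $v^0=v'+v''$, where $v'=v^0\mathbf 1_{\{d=0\}}$. Then $v'\in C_{\bar u}$ and $\|v''\|_1=o(\varepsilon)$.

By (4.9), the linearized states $z'=G_{\bar u}(gv')$ and $z''=G_{\bar u}(gv'')$ satisfy
$$|z'|+|z''|\le C\lambda\varepsilon,\qquad\sup_t\|z''(t)\|_{L^1(\Omega)}\le C\|v''\|_1.$$
Consequently $\|z''\|_{\infty,2}=o(\varepsilon)$ and $\int_Q|v''||z'|=o(\varepsilon^2)$. Formula (3.2) gives
$$\tfrac12J''(\bar u)(v^0,v^0)=\tfrac12J''(\bar u)(v',v')+\tfrac r2\|v''\|_2^2+o(\varepsilon^2)\ge\kappa\|v^0\|_2^2+o(\varepsilon^2).$$
Moreover, $J'(\bar u)v^0\ge0$, and (W) gives $\mathcal J_\pm(v^\pm)\ge\kappa\|v^\pm\|_2^2$. The three parts live on disjoint sets, so
$$J(\bar u+v)-J(\bar u)\ge\big(\kappa-C/\lambda+o(1)\big)\varepsilon^2.$$
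For large $\lambda$, this contradicts (3.4).

**Step 3. (iii) implies (ii).** Under the additional hypothesis, $C_{\bar u}=L^2(Q_0)$, where $Q_0=\{m<\bar u<M\}$. We may assume $|Q_0|>0$. Let $\mathcal H$ and $K_\pm$ be the self-adjoint operators on $L^2(Q_0)$ with quadratic forms $\frac12J''(\bar u)(v,v)$ and
$$\int_Q(\phi vs+bs^2)+a\|s(T)\|^2,\qquad s=P_{\bar u}^\pm(gv).$$
On finite measure spaces, an operator that is bounded from $L^2$ to $L^\infty$ is Hilbert–Schmidt as a map into $L^2$. By (4.9), used on $Q$ and at time $T$, the operator $\mathcal H-\frac r2-K_+-K_-$ is therefore compact. Each $K_\pm$ acts along $\pm$ rays with a bounded kernel, so $|K_\pm v|\le CR_\pm v$. By (4.7), $K_+K_-$ and $K_-K_+$ are compact as well.

Apply (W) to small multiples of bounded functions supported where $\bar u$ stays away from the bounds. By density, $\frac r2+K_\pm\ge\kappa$. Modulo compact operators, $K_+$ and $K_-$ are commuting self-adjoint elements with product zero. The essential spectrum of their sum thus lies in the union of their spectra, and that of $\mathcal H$ lies in $[\kappa,\infty)$. By (iii), $\mathcal H$ is nonnegative and injective, so it is coercive.

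Finally, (ii) clearly implies (iii). □

## 5. Application to Problems with Constant Data

In both examples, the reference state and adjoint state do not depend on $x$ or on $\alpha$. Thus $\bar u_\alpha=\bar u$ is an approximating family. We use the energy identity for $z=G_{\bar u}(gv)$:
$$\frac12\frac{\mathrm d}{\mathrm dt}\|z\|^2+\alpha\|\nabla z\|^2=\int_\Omega(\bar uz_2^2+gvz_2). \tag{5.1}$$

### 5.1. Minimizing the final energy

**Theorem 5.1.** *Let $n\ge1$, $T=a=r=1$, $b=0$, $f=0$, $y_d=0$, $y_0=(0,\sqrt{e/2})$ and $[m,M]=[-45,45]$. For every $\alpha\in[0,1]$, the control $\bar u=-\frac12$ satisfies*
$$J_\alpha'(\bar u)=0,\qquad J_\alpha''(\bar u)(v,v)\ge\tfrac16\|v\|_2^2\quad\text{for all }v\in L^2(Q).$$
*Nevertheless, $\bar u$ is not a local minimizer of $J_0$, and there are $c,C>0$ such that*
$$c\,\alpha^{(n+1)/8}\le\rho_\alpha(\bar u)\le C\alpha^{(n+1)/8}\quad\text{for all small }\alpha>0.$$

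*Proof.* We have $g=\sqrt{e/2}\,e^{-t/2}$ and $\phi=\sqrt{e/2}\,e^{t/2-1}$. Thus $g\phi=\frac12$ and $d=0$. By (5.1), $\|z(t)\|\le\int_0^tg(\tau)\|v(\tau)\|\,\mathrm d\tau$. Since $\phi(t)g(\tau)\le\sqrt e/2$,
$$2\int_Q|\phi vz_2|\le\sqrt e\int_0^1\|v(t)\|\int_0^t\|v(\tau)\|\,\mathrm d\tau\,\mathrm dt\le\frac{\sqrt e}2\|v\|_2^2.$$
The Hessian bound follows from (3.2), because $1-\sqrt e/2>1/6$.

Now put $\theta(t)=22\min(t,1-t)$ and
$$h=2\dot\theta-\tfrac12(1-e^{-\theta}),\qquad s=g\,(e^\theta-1).$$
Then (4.2) holds, $s(1)=0$ and $\|h\|_{L^\infty}<44.5$. In (4.1), the terms linear in $\dot\theta$ are total derivatives with zero integral. Hence
$$\begin{aligned}\mathcal J_\gamma(h)&=\int_0^1\Big(2\dot\theta^2+\frac18(1-e^{-\theta})^2-\frac14(e^\theta-2+e^{-\theta})\Big)\mathrm dt\\&\le968+\frac58-\frac{e^{11}-1}{44}<0,\end{aligned}$$
since $e^{11}>59000$. Proposition 4.1(a), with $M_0=45$, gives non-optimality and the upper bound. Theorem 4.1 gives the lower bound. □

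**Remark 5.1.** By (3.3), this control is a strict minimizer in an $L^\infty$-ball whose radius is independent of $\alpha\in[0,1]$. What is lost at $\alpha=0$ is the passage from $L^\infty$ to $L^2$ that [4, 5] provide.

### 5.2. Dependence on the dimension

**Theorem 5.2.** *Let $a=b=r=1$, $T>0$ and $m<-1<M$. For a constant $g_0>0$, let $y_0=(0,g_0)$, $f=g_0$ and $y_d=(0,g_0-1/g_0)$. Then $\bar u=-1$ satisfies $J_\alpha'(\bar u)=0$ and $J_\alpha''(\bar u)(v,v)\ge\|v\|_2^2$ on $L^2(Q)$ for all $\alpha\in[0,1]$. Moreover, $\mathcal J_\gamma(h)\ge\frac12\int_0^Th^2$ for every ray and every bounded $h$. For $J_0$, the following hold.*

(i) *If $n=1$, or if $g_0^2>\frac12$, quadratic growth holds at $\bar u$ for all such bounds.*

(ii) *If $n\ge2$ and $g_0^2<\frac12$, then $\bar u$ is not a local minimizer once $-m$ and $M$ are large enough.*

*Proof.* Here $g=g_0$ and $\phi=1/g_0$, so $d=0$. Integrating (5.1) gives $\int_Qvz_2\ge0$, which proves the Hessian bound.

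If $s$ solves (4.2), then $\eta=1+s/g_0$ satisfies $2\dot\eta=(h-1)\eta+1$ and $\eta(0)=1$. Hence $\eta>0$, and
$$\int_0^T\phi hs\,\mathrm dt=2\big(\eta(T)-1-\ln\eta(T)\big)+\int_0^T\frac{(\eta-1)^2}\eta\,\mathrm dt\ge0.$$
This proves the bound on $\mathcal J_\gamma$. Claim (i) follows from Theorems 4.4 and 4.2, and claim (ii) from Proposition 4.1(b). □

The coefficients are constant in this example, so rays in every direction give the same functional. Thus, for $n\ge2$, even a coercive Hessian combined with the ray condition in all directions does not imply local optimality.

## 6. Conclusion

Coercivity of the state operator cannot be dropped from the sufficient condition of [5]. For system (1.2), the radius guaranteed by a uniformly coercive Hessian and uniform bounds on $g,\phi$ has sharp order $\alpha^{(n+1)/8}$. At $\alpha=0$, the missing condition in one dimension is uniform global growth along characteristics. In higher dimensions, for continuous $g,\phi$ with $g$ nonvanishing, it is the pointwise threshold $\phi^2=2rb$ that governs optimality under arbitrary bounds. We have not settled the case of equality in this threshold, nor characterized quadratic growth for fixed bounds when $n\ge2$ and the threshold is exceeded. Domains with boundary and the existence of global minimizers at $\alpha=0$ are also not treated here.
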